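# A Short Proof of the Super-Linear Convergence of the Dual Augmented Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomioka, Suzuki, and Sugiyama proved that the dual augmented Lagrangian (DAL) algorithm converges super-linearly, with bounds that hold from the first iteration. Their result comes in three versions, for three accuracies of the inner minimization, and each has its own proof. We obtain all three from one short argument. A DAL step, however inexact, is an exact proximal step on a lower model of the objective, and the step is at least as long as the decrease in the distance to the solution set. These two facts give a scalar inequality, from which the three versions follow by inserting the tolerance. We add no assumption and lose no constant. The third version is improved, and a one-dimensional lasso problem shows that the scalar inequality is tight.

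**Keywords:** dual augmented Lagrangian, proximal minimization, relative error, super-linear convergence

## 1. Introduction

Many sparse estimators are defined by minimizing a smooth loss plus a non-smooth convex regularizer. The dual augmented Lagrangian (DAL) algorithm of Tomioka and Sugiyama (2009) is designed for such problems when the unknowns far outnumber the observations. Each iteration minimizes a differentiable function of a dual vector and then thresholds the primal vector. In practice the inner minimization is stopped early, so the analysis must show how its accuracy affects the outer iteration.

Tomioka, Suzuki, and Sugiyama (2011), hereafter TSS, gave such an analysis. Their main result is that, under a growth condition along the iterates, the distance to the solution set decreases super-linearly, globally and non-asymptotically. They treat three situations:

- exact inner minimization (their Theorem 3);
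- a computable stopping criterion (their Theorem 5);
- a stricter criterion that nearly restores the exact rate (their Theorem 6).

The first and third proofs project two consecutive iterates onto the solution set, introduce a free parameter, and optimize it. The third also splits into two cases.

In this paper we show that these devices can be dropped. We prove one lemma, valid for the whole range of tolerances, and read the three theorems off it. The tools are classical. The simplification comes from keeping the squared step length in the standard proximal inequality and bounding it below by the triangle inequality.

Section 2 describes the problem and the algorithm. Section 3 proves the lemma, and Section 4 derives the convergence theorems. Section 5 compares the argument with earlier ones, and Section 6 concludes. The appendix states the textbook facts that we use. No result of TSS is assumed.

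## 2. Problem setting and DAL algorithm

We first fix the notation, and then write the three stopping criteria in a common form.

### 2.1 Objective

The problem is

$$
\min_{w\in\mathbb R^n}\; f(w):=f_\ell(Aw)+\phi(w). \tag{1}
$$

Here $A\in\mathbb R^{m\times n}$ is arbitrary. The loss $f_\ell$ is closed, proper, and strictly convex. The regularizer $\phi$ is closed, proper, and convex, and includes the regularization constant. The set of minimizers $W^*$ is assumed non-empty, and $f(W^*)$ denotes the finite minimum value. For iterates $w^t$ we write

$$
d_t:=\min_{u\in W^*}\|w^t-u\|.
$$

### 2.2 Algorithm and assumptions

For a closed proper convex function $h$, let $h^*$ be its conjugate, and let $\operatorname{prox}_h(q)$ be the minimizer of $h(u)+\frac12\|u-q\|^2$. Fix $w^0$ and $0<\eta_0\le\eta_1\le\cdots$. At iteration $t$, DAL finds an exact or approximate minimizer $\alpha^t$ of

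$$
\varphi_t(\alpha)=f_\ell^*(-\alpha)+\frac1{\eta_t}E_t(w^t+\eta_tA^\top\alpha),
\qquad
E_t(q)=\min_x\Bigl((\eta_t\phi)^*(x)+\tfrac12\|x-q\|^2\Bigr), \tag{2}
$$

and sets

$$
w^{t+1}=\operatorname{prox}_{\eta_t\phi}(w^t+\eta_tA^\top\alpha^t). \tag{3}
$$

Put $z^t:=\nabla f_\ell^*(-\alpha^t)$. Conjugacy and Moreau's formula $\nabla E_t=\operatorname{prox}_{\eta_t\phi}$ (see Appendix A) give

$$
-\alpha^t\in\partial f_\ell(z^t),\qquad \nabla\varphi_t(\alpha^t)=Aw^{t+1}-z^t. \tag{4}
$$

The assumptions are those of TSS. We write $p$ for their exponent $\alpha$.

**(A1)** There are $\sigma>0$ and $1\le p\le2$ such that $f(w^{t+1})-f(W^*)\ge\sigma d_{t+1}^{\,p}$ for all $t\ge0$.

**(A2)** The gradient $\nabla f_\ell$ is Lipschitz continuous on $\mathbb R^m$ with constant $1/\gamma$.

**(A3)** The update (3) is computed exactly.

**(A4$_\theta$)** For a tolerance $\theta_t\in[0,1]$,

$$
\|\nabla\varphi_t(\alpha^t)\|^2\le\theta_t\,\frac{\gamma}{\eta_t}\,\|w^{t+1}-w^t\|^2 .
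$$

Exact inner minimization is the case $\theta_t=0$. Criterion (A4) of TSS is $\theta_t=1$, and their criterion (A4′) is $\theta_t=(1-\epsilon)/(\sigma\eta_t)$.

## 3. Lower model view

By (4), the vector $-\alpha^t$ is the slope of a tangent to the loss at $z^t$, and the inner gradient is the displacement of $Aw^{t+1}$ from the point of tangency. We therefore replace the loss by this tangent.

**Lemma 1.** *Under (A2), (A3), and (A4$_\theta$),*

$$
2\eta_t\bigl(f(w^{t+1})-f(W^*)\bigr)\le d_t^2-d_{t+1}^2-(1-\theta_t)(d_t-d_{t+1})^2. \tag{5}
$$

*In particular $d_{t+1}\le d_t$. If $\theta_t=0$, then (A2) is not needed.*

**Proof.** Let $r=\|w^{t+1}-w^t\|$ and

$$
g(u)=f_\ell(z^t)-\langle\alpha^t,Au-z^t\rangle+\phi(u).
$$

By (4), $g\le f$ everywhere. By the descent lemma, (4), and (A4$_\theta$),

$$
f(w^{t+1})-g(w^{t+1})\le\frac{\|Aw^{t+1}-z^t\|^2}{2\gamma}\le\frac{\theta_tr^2}{2\eta_t}.
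$$

(If $\theta_t=0$, then $Aw^{t+1}=z^t$, so the left side is zero without (A2).) The optimality condition for (3) reads $w^t-w^{t+1}\in\eta_t\,\partial g(w^{t+1})$. Hence, for every $u$ with $f(u)<\infty$,

$$
\begin{aligned}
2\eta_t\bigl(f(w^{t+1})-f(u)\bigr)
&\le 2\eta_t\bigl(g(w^{t+1})-g(u)\bigr)+\theta_tr^2\\
&\le 2\langle w^t-w^{t+1},\,w^{t+1}-u\rangle+\theta_tr^2\\
&=\|w^t-u\|^2-\|w^{t+1}-u\|^2-(1-\theta_t)r^2 .
\end{aligned} \tag{6}
$$

Take $u$ to be the point of $W^*$ nearest to $w^t$. Then $\|w^t-u\|=d_t$ and $\|w^{t+1}-u\|\ge d_{t+1}$, and the triangle inequality gives $r\ge|d_t-d_{t+1}|$. This proves (5). Its left side is non-negative, so $d_{t+1}\le d_t$. ∎

Note that the right side of (5) equals $2s\,d_{t+1}+\theta_ts^2$, where $s=d_t-d_{t+1}$.

## 4. Analysis

We now insert the three tolerances into (5), and afterwards show that (5) is tight.

If $d_{t+1}=0$, the iterates have reached $W^*$ and stay there. The one-step bounds below are then trivial, with $d_{t+1}^{\,p-1}$ read as $0$ also for $p=1$. In the proofs we therefore assume $d_{t+1}>0$. To put the bounds in the power form stated by TSS, we use, as they do, the weighted inequality of arithmetic and geometric means:

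$$
1+by\ge(1+b)\,y^{b/(1+b)}\qquad(b,y>0). \tag{7}
$$

### 4.1 Exact inner minimization

The first statement is Theorem 3 of TSS. Its claim about the limiting rate is in Corollary 4.

**Theorem 2.** *Assume (A1) and (A3), and let the inner minimization be exact. Then for all $t\ge0$,*

$$
d_{t+1}+\sigma\eta_t\,d_{t+1}^{\,p-1}\le d_t, \tag{8}
$$

$$
d_{t+1}^{\frac{1+(p-1)\sigma\eta_t}{1+\sigma\eta_t}}\le\frac{d_t}{1+\sigma\eta_t}. \tag{9}
$$

**Proof.** With $\theta_t=0$, (5) and (A1) give $\sigma\eta_td_{t+1}^{\,p}\le(d_t-d_{t+1})d_{t+1}$. Dividing by $d_{t+1}$ gives (8). For $b=\sigma\eta_t$ and $y=d_{t+1}^{\,p-2}$, (8) reads $d_{t+1}(1+by)\le d_t$, and (7) gives (9). ∎

### 4.2 Approximate inner minimization

The next two statements make up Theorem 5 of TSS.

**Theorem 3.** *Assume (A1)–(A3) and $\|\nabla\varphi_t(\alpha^t)\|\le\sqrt{\gamma/\eta_t}\,\|w^{t+1}-w^t\|$. Then for all $t\ge0$,*

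$$
d_{t+1}^2+2\sigma\eta_t\,d_{t+1}^{\,p}\le d_t^2, \tag{10}
$$

$$
d_{t+1}^{\frac{1+p\sigma\eta_t}{1+2\sigma\eta_t}}\le\frac{d_t}{\sqrt{1+2\sigma\eta_t}}. \tag{11}
$$

**Proof.** With $\theta_t=1$, (5) and (A1) give (10). For $b=2\sigma\eta_t$ and $y=d_{t+1}^{\,p-2}$, (10) reads $d_{t+1}^2(1+by)\le d_t^2$. Apply (7) and take square roots. ∎

**Corollary 4.** *Under the hypotheses of Theorem 2 or Theorem 3, either $W^*$ is reached in finitely many steps, or $d_t\to0$ at least geometrically. In the latter case, $d_{t+1}/d_t\to0$ if $p<2$, or if $p=2$ and $\eta_t\to\infty$.*

**Proof.** Squaring (8) shows that it implies (10). So under either set of hypotheses,

$$
(d_t/d_{t+1})^2\ge1+2\sigma\eta_t\,d_{t+1}^{\,p-2}\ge1+2\sigma\eta_0\,d_0^{\,p-2}>1 .
$$

Thus $d_t\to0$ geometrically. The second expression then tends to infinity if $p<2$ or $\eta_t\to\infty$. ∎

Note that for $p=2$, TSS ask that $\eta_t$ be "increasing". For the ratio $d_{t+1}/d_t$ to vanish, this has to mean increasing without bound. Indeed, for $f_\ell(z)=z^2/2$, $A=1$, and $\phi=0$, exact DAL gives $w^{t+1}=w^t/(1+\eta_t)$. The bounds (8)–(11) and the geometric convergence hold for bounded $\eta_t$ as well.

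The bound on function values (Theorem 2 of TSS) also follows, for all tolerances in $[0,1]$ and without (A1). Taking $u=w^t$ in (6) shows that $f(w^1)\ge f(w^2)\ge\cdots$. Summing (5) then gives

$$
f(w^{k+1})-f(W^*)\le \frac{d_0^2}{2\sum_{t=0}^k\eta_t}.
$$

### 4.3 Intermediate tolerances and the faster rate

For $p=2$, inequality (5) is a quadratic inequality in $d_t/d_{t+1}$, so we can solve it.

**Theorem 5.** *Assume (A1) with $p=2$, (A2), (A3), and (A4$_\theta$). Then*

$$
(1+\kappa_t\sigma\eta_t)\,d_{t+1}\le d_t,\qquad
\kappa_t=\frac{2}{1+\sqrt{1+2\theta_t\sigma\eta_t}}. \tag{12}
$$

*If $\epsilon<1$ and $\theta_t=(1-\epsilon)/(\sigma\eta_t)\le1$, then $\kappa_t\ge(1+\epsilon)/2>\epsilon$, and in particular $(1+\epsilon\sigma\eta_t)\,d_{t+1}\le d_t$.*

**Proof.** Write $d_t=(1+x\sigma\eta_t)d_{t+1}$, where $x\ge0$. Dividing (5) by $2\sigma\eta_td_{t+1}^2$ and using (A1) gives

$$
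1\le x+\tfrac12\theta_t\sigma\eta_t\,x^2 .
$$

The right side increases with $x\ge 0$ and equals $1$ at $x=\kappa_t$, so $x\ge\kappa_t$. If $\theta_t\sigma\eta_t=1-\epsilon$, then $\kappa_t=1-\frac{1-\epsilon}2\kappa_t^2\ge\frac{1+\epsilon}2$, because $0<\kappa_t\le1$. ∎

The last assertion is Theorem 6 of TSS, who divide it by $1+\epsilon\sigma\eta_t$ (understood to be positive). Their restriction $\theta_t\le3/4$ is relaxed here to $\theta_t\le1$, and their constant $\epsilon$ is improved to $(1+\epsilon)/2$.

TSS regard (A4′) as impractical because it involves the unknown $\sigma$. Theorem 5 also allows $\theta_t=\eta_0/\eta_t$, that is,

$$
\|\nabla\varphi_t(\alpha^t)\|\le\frac{\sqrt{\gamma\eta_0}}{\eta_t}\,\|w^{t+1}-w^t\|.
$$

This criterion does not involve $\sigma$. It gives (12) with the constant $\kappa_t=2/(1+\sqrt{1+2\sigma\eta_0})$, so the contraction factor is $O(1/\eta_t)$, as in the exact case.

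### 4.4 Tightness of the bounds

**Proposition 6.** *For all $\eta_0>0$, $\theta_0\in[0,1]$, and $d_0>d_1>0$, there are a one-dimensional lasso problem and an admissible DAL step with these parameters for which (5) is an equality.*

**Proof.** Let $s=d_0-d_1$ and take

$$
f_\ell(z)=\frac{z^2}{2},\qquad
A=\sqrt{\frac{\theta_0}{\eta_0}}\,\frac{s}{d_1},\qquad
\phi(u)=\frac{s}{\eta_0}|u|,\qquad w^0=d_0,\qquad\alpha^0=0 .
$$

Then $\gamma=1$, $W^*=\{0\}$, and $z^0=0$. Soft thresholding gives $w^1=d_0-s=d_1$. By (4), $|\nabla\varphi_0(0)|^2=A^2d_1^2=\theta_0s^2/\eta_0$, so (A4$_\theta$) holds. Finally, $2\eta_0f(w^1)=\theta_0s^2+2sd_1$, which is the right side of (5). ∎

In this example $f(u)/u^2$ decreases with $|u|$. Hence (A1) holds along the whole run with $p=2$ and $\sigma=f(w^1)/d_1^2$, and (12) is an equality at $t=0$. In particular, the one-step factors $1/(1+\sigma\eta_t)$ and $1/\sqrt{1+2\sigma\eta_t}$ of TSS cannot be improved under their assumptions.

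## 5. Previous studies

We discuss earlier work in two groups: proofs of distance bounds, and the sources of the tools used in Lemma 1.

### 5.1 Distance bounds under growth conditions

The closest work is TSS itself. Table 1 lists the steps of their proofs that are removed or replaced here.

**Table 1.** Comparison with the proofs of TSS.

| Result of TSS | Their argument | Present argument |
|---|---|---|
| Lemmas 1 and 4 | Separate exact and inexact lemmas; the first is applied through a min–max exchange, the second uses a three-term decomposition | One chain (6) for all tolerances |
| Theorem 3 | Two projections, an obtuse-angle inequality, Cauchy–Schwarz, optimization of a free parameter | Set $\theta_t=0$ in (5) |
| Theorem 5 | Their Lemma 4 at a nearest point | Set $\theta_t=1$ in (5) |
| Theorem 6 | Two projections, two obtuse-angle inequalities, Cauchy–Schwarz, a free parameter, two cases, an estimate of a square root | Solve one quadratic inequality |

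The chain (6) rests on the same convexity and smoothness facts as their Lemma 4. For their Theorem 5 taken alone, our gain is thus a shorter derivation from the same ingredients. For their Theorems 3 and 6, entire steps disappear. An inequality equivalent to (5) also occurs as an intermediate line of their Appendix C.3. There it is reached through the projection inequalities, is then relaxed by the free parameter, and is not used for the other two theorems.

Asymptotic rates for proximal and multiplier methods go back to Kort and Bertsekas (1976), Rockafellar (1976a,b), and Luque (1984). Gradient tolerances proportional to $\|w^{t+1}-w^t\|/\eta_t$ appear in Rockafellar (1976b), and Li, Sun, and Toh (2018) apply this theory to the dual of the lasso. For the exact proximal algorithm, Bertsekas (2015, Section 5.1) proves a recursion of the form (8) from the projections of both iterates, the projection theorem, and Cauchy–Schwarz. Lemma 1 needs only one nearest point and the triangle inequality, and it covers inexact steps at the same time.

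Among recent analyses, Pătraşcu and Irofti (2021) transfer the growth condition to the Moreau envelope and allow absolute errors. Liao, Ding, and Zheng (2023) prove linear convergence through equivalences among quadratic growth, error bounds, and the Polyak–Łojasiewicz inequality. Both assume growth on the whole domain or on a sublevel set, whereas (A1) concerns only the iterates.

### 5.2 Lower models and relative errors

The three-point inequality for a proximal step, applied to $g$ in (6), is classical (Güler, 1991; Chen and Teboulle, 1993). Applying it to a lower model is standard for bundle methods (Correa and Lemaréchal, 1993) and for proximal gradient methods (Beck and Teboulle, 2009). TSS use a linear lower bound of the loss to derive DAL.

The term $(1-\theta_t)r^2$ in (6) is familiar from the hybrid proximal extragradient method of Solodov and Svaiter (1999) and its specialization to optimization by Monteiro and Svaiter (2010). Barré, Taylor, and Bach (2021) survey such error criteria. Burns and Liang (2026, Proposition 2.4) obtain them from lower models and apply them to augmented Lagrangian methods. We claim no novelty for (6). Our contribution is the direct route from (6) to all three theorems, together with the improved bound (12) and its tightness.

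## 6. Conclusion

We have derived the three super-linear convergence theorems for DAL from the single inequality (5). Its proof uses a tangent to the loss, the optimality condition of the thresholding step, and the triangle inequality. For quadratic growth, (5) gives the best possible one-step factor for every tolerance in $[0,1]$. It also shows that a factor of order $1/\eta_t$ is available without knowing the growth constant. Like the bounds of TSS, ours count outer iterations and do not estimate the cost of the inner minimization.

## Appendix A. Standard facts on convex functions

Let $h$ be closed, proper, and convex. Theorem numbers in this appendix refer to Rockafellar (1970).

**Conjugacy** (Theorem 23.5). We have $h(v)+h^*(x)\ge\langle x,v\rangle$. Equality, $x\in\partial h(v)$, and $v\in\partial h^*(x)$ are equivalent. This gives the first relation in (4).

**Optimality** (Theorem 23.8). If $k$ is finite, convex, and differentiable, then $v$ minimizes $h+k$ if and only if $-\nabla k(v)\in\partial h(v)$. In particular, $v=\operatorname{prox}_h(q)$ if and only if $q-v\in\partial h(v)$.

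**Descent lemma.** Under (A2),

$$
f_\ell(z+e)-f_\ell(z)-\langle\nabla f_\ell(z),e\rangle
=\int_0^1\langle\nabla f_\ell(z+\tau e)-\nabla f_\ell(z),e\rangle\,d\tau\le\frac{\|e\|^2}{2\gamma}.
$$

**Moreau's formula** (Moreau, 1965; Theorem 31.5). The function $E(q)=\min_x\bigl(h^*(x)+\frac12\|x-q\|^2\bigr)$ is convex and has gradient $\operatorname{prox}_h(q)$. With the chain rule, this gives the second relation in (4).

The gradient formula can be checked directly. Let $v=\operatorname{prox}_h(q)$ and $L(q')=\langle q',v\rangle-h(v)-\frac12\|v\|^2$. For all $x$ and $q'$,

$$
h^*(x)+\tfrac12\|x-q'\|^2-L(q')=\bigl[h^*(x)+h(v)-\langle x,v\rangle\bigr]+\tfrac12\|q'-x-v\|^2 .
$$

The bracket is non-negative and vanishes at $x=q-v$. Hence $0\le E(q')-L(q')\le\frac12\|q'-q\|^2$, so $\nabla E(q)=v$.

**Exact inner minimizers.** The conjugate of a closed proper strictly convex function is differentiable wherever it has a subgradient (Theorems 26.1 and 26.3). If $\alpha^t$ minimizes (2), the optimality condition gives $Aw^{t+1}\in\partial f_\ell^*(-\alpha^t)$. Thus $z^t$ is defined and equals $Aw^{t+1}$, and (A4$_\theta$) holds with $\theta_t=0$.
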